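# The Best Quorum for Sequential Decision Aggregation at Fixed Group Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which threshold $q$ makes the $q$ out of $N$ aggregation rule fastest when the accuracy of the group is prescribed. We consider $N$ identical agents. Each observes an independent Brownian motion whose common drift is $+1$ or $-1$ with equal probability, and casts one irrevocable vote. The group error probability is fixed and $N\to\infty$.

We obtain three results. First, whatever test the agents run, the group asymptotically does no better than a test that looks at its evidence at most three times. Second, the best quorum is $23.1\%$ of the group for continuously or finely sampled sequential probability ratio tests, and $27.0\%$ for the best symmetric tests that never vote simultaneously. Neither fraction depends on the accuracy. Third, we optimize over all local tests, allowing simultaneous votes. The fastest rule $q=1$ then beats the majority rule at every accuracy. If the error probability subsequently tends to zero, the best quorum fraction rises to one half, yet the best rule becomes four times faster than the majority rule.

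## I. Introduction

### A. Problem setup

In the model of Dandach, Carli and Bullo [1], each of $N$ identical sequential decision makers (SDMs) gathers private evidence about two hypotheses and eventually votes. A fusion center decides as soon as one hypothesis has at least $q$ votes and strictly more votes than the other. The choices $q=1$ and $q=\lceil N/2\rceil$ are the *fastest* and *majority* rules.

A small quorum needs few votes, but each vote must be reliable and therefore slow. A large quorum tolerates hasty votes, but must wait for many of them. We ask where the balance lies when the local test is tuned to give a prescribed group accuracy, and how the answer depends on the tests available to the agents.

### B. Literature review

The closest works are [1] and [2]. Example V.3 of [1] compares the fastest and majority rules numerically at equal group accuracy, for agents running the sequential probability ratio test (SPRT). It finds that majority wins in the larger groups. Kimura and Moehlis [2] derive exact finite-group formulas for drift-diffusion agents, compare race and majority rules, and extend their formulas to intermediate thresholds. We know of no earlier determination of the best quorum in a large group, or of the best local test for it, at fixed accuracy.

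Optimal local sequential tests for a fixed team are studied in [3]. Sensors that transmit repeatedly can asymptotically match the centralized SPRT as the error vanishes [4], [5]. Bhatt, Gehrlein and Valkanova [6] optimize a time-varying fusion rule for votes that arrive exogenously. Here the fusion rule is a plain counter, and the timing and quality of the votes are part of the design.

Several of our ingredients are classical. The constants $27\%$ and $0.81$ come from the static problem of splitting a normal variable into three groups [7]–[9]. Our constructions borrow the ideas of censoring weak evidence [10], reporting in order of confidence [11], [12], and testing in a few stages [13]. Our lower bounds use Le Cam's method of limit experiments [14].

### C. Contributions

Let $\alpha\in(0,1/2)$ be the group error probability and let $z=\Phi^{-1}(1-\alpha)$. All results concern identical agents, Brownian observations, equal priors, and $N\to\infty$ with $\alpha$ fixed.

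First, we prove a structural result that holds for every local test, even one that depends on $N$. Each counter can use the evidence only when its mean comes close to $q$, and the two counters can be compared once more when they jump past $q$. The group therefore gets at most three looks at its evidence.

Second, we use this structure to optimize the quorum and the local test together. The table gives the leading term of $N$ times the least expected decision time.

| Local tests | Fastest rule | Majority rule | Best quorum | Best $q/N$ |
|---|---|---|---|---|
| SPRT, continuous or finely sampled | unbounded | unbounded | $1.511\,z^2$ | $0.231$ |
| Symmetric, no simultaneous votes | unbounded | $\frac\pi2z^2$ | $1.235\,z^2$ | $0.270$ |
| Arbitrary | $1.235\,z^2$ | $\frac\pi2z^2$ | $\sim\frac\pi8z^2$ as $\alpha\to0$ | $\to\frac12$ as $\alpha\to0$ |

The majority rule is optimal in none of the three classes. The last row also reverses the ranking observed for the SPRT in [1]. The reversal comes from the clause of the rule in [1] that handles simultaneous discordant votes.

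### D. Organization

Section II states the problem. Section III proves the three-look result, and Section IV applies it to the three classes of tests. Section V gives numerical values and Section VI concludes. The appendix contains three auxiliary lemmas.

## II. Model of sequential aggregation and problem statement

### A. Sequential decision maker

Under hypothesis $H_\pm$, SDM $n$ observes $X_n(t)=\theta t+W_n(t)$, where $\theta=\pm1$ and the $W_n$ are independent standard Brownian motions. A group can decide in time of order $1/N$, so **from now on time is measured on the scale $s=Nt$**. Each SDM then observes a copy of
$$Y(s)=\sqrt N\,X(s/N),$$
a Brownian motion with drift $\theta/\sqrt N$.

We write $P_\theta$ for the law of one SDM, or of the group, for any real $\theta$. We abbreviate $P_{\pm1}$ to $P_\pm$ and the driftless law $P_0$ to $P$, and likewise for expectations.

Let $(\mathcal F_s)$ be the right-continuous filtration generated by $Y$ and a private random variable. A *policy* consists of a stopping time $\tau\in[0,\infty]$ and an $\mathcal F_\tau$-measurable vote $d\in\{+,-\}$.

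**Definition II.1.** A policy is

1. *symmetric* if $(Y,\tau,d)$ and $(-Y,\tau,-d)$ have the same law under $P$;
2. *asynchronous* if $P(\tau=s)=0$ for every finite $s$;
3. an *SPRT of mesh $h$* if, for some $a,b>0$, it stops at the first multiple of $h$ at which $Y\notin(-a,b)$ and votes for the sign of $Y$. Mesh $0$ means continuous monitoring.

The Gaussian SPRT of [1], with means $0$ and $1$ and noise variance $\sigma^2$, has mesh $N/(4\sigma^2)$.

### B. The $q$ out of $N$ rule

As in [1, Section II], we take $N$ odd and $1\le q\le\lceil N/2\rceil$, which excludes deadlock once everyone has voted. All SDMs use the same policy. Let $C_i(s)$ count the votes for $i$ cast by time $s$. The group stops at
$$T=\inf\{s:\ \max(C_+(s),C_-(s))\ge q,\ \ C_+(s)\ne C_-(s)\},$$
and its decision $D$ is the index of the larger counter.

Given the number of votes cast by a fixed time, each counter is binomial. Hence
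$$P_\theta\big(C_+(s)=C_-(s)\ \big|\ C_+(s)+C_-(s)=n\big)\le n^{-1/2}. \tag{1}$$

### C. Problem formulation

A *design* is a quorum together with a policy. Its *error* and *cost* are
$$\tfrac12\big[P_+(D=-)+P_-(D=+)\big]\qquad\text{and}\qquad V=\tfrac12\big[E_+T+E_-T\big].$$

**Problem II.2 (Best quorum).** For a class $\Gamma$ of policies, let $V_\Gamma(N,q,\alpha)$ be the infimum of the cost over policies in $\Gamma$ with error at most $\alpha$. Find its behavior for large $N$, and find the minimizing $q$.

An observer of all the data needs time $z^2$ with a fixed-time test. With the centralized SPRT [15], the cost is
$$V_{\rm c}(\alpha)=\tfrac12(1-2\alpha)\log\tfrac{1-\alpha}{\alpha},$$
which is asymptotic to $z^2/4$ as $\alpha\to0$.

For $A\in\mathcal F_s$ put $m(A)=E[Y(s);A]$. By the martingale property this does not depend on the choice of $s$. The *information* of a finite partition $\Pi\subset\mathcal F_s$ is
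$$I(\Pi)=\sum_{A\in\Pi}\frac{m(A)^2}{P(A)}=s-E\big(Y(s)-E[Y(s)\mid\Pi]\big)^2,$$
with $0/0=0$. Let $1-\kappa_n$ be the least mean-square error of an $n$-level quantizer of a standard normal variable. Then
$$I(\Pi)\le\kappa_n s\quad\text{if $\Pi$ has at most $n$ cells.} \tag{2}$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\psi=\varphi\circ\Phi^{-1}$. Let $F$ be the distribution function of the exit time of standard Brownian motion from $(-1,1)$. For $\rho\in[0,1/2]$ define, by continuity at the endpoints,
$$e_1(\rho)=\frac{\psi(\rho)^2}{\rho(1-\rho)},\qquad e_2(\rho)=\frac{2\psi(\rho)^2}{\rho},\qquad e_{\rm S}(\rho)=\frac{2\rho}{F^{-1}(2\rho)}.$$
All three vanish at $0$, and $e_{\rm S}(1/2)=0$.

The functions $e_1$ and $e_2$ give the information obtained by cutting one or two tails of mass $\rho$ from a standard normal variable. The optimal $n$-level quantizer of a log-concave density is unique [16, Theorem 5.1], and is therefore symmetric in the normal case. With the values in [9], this gives:

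- $e_1$ has its unique maximum $\kappa_2=2/\pi$ at $\rho=1/2$;
- $e_2$ has its unique maximum $\kappa_3\approx0.8098$ at $\rho_{\rm A}\approx0.2703$;
- $\kappa_5\approx0.920$.

By Lemma A.3, $e_{\rm S}$ has its unique maximum $\kappa_{\rm S}\approx0.6619$ at $\rho_{\rm S}\approx0.2310$.

## III. Three-look analysis of the $q$ out of $N$ rule

Limits are taken along any sequence of odd $N\to\infty$, and dependence on $N$ is usually suppressed. The abbreviation "w.h.p." means with probability tending to one under both $P_+$ and $P_-$.

A sequence of designs is *admissible* if its errors are at most $\alpha<1/2$, its costs are bounded, and $q/N$ converges to some $\rho\in[0,1/2]$. To prove a lower bound on the cost, it suffices to treat admissible sequences, and we may pass to subsequences freely.

### A. The times of the looks

Put $\varepsilon=N^{-1/4}$, $A_i(s)=\{\tau\le s,\ d=i\}$ and $u_i(s)=P(A_i(s))$. Define the deterministic times
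$$\sigma_i=\inf\{s\ge0:u_i(s)\ge q/N-\varepsilon\},\qquad \bar\sigma=\inf\{s\ge0:\max_i u_i(s)\ge q/N+\varepsilon\}\wedge\log N.$$

**Lemma III.1.** For an admissible sequence:

1. $T\le\bar\sigma$ w.h.p.;
2. for large $N$, the times $\sigma_\pm$ are bounded and at most $\bar\sigma$;
3. w.h.p., $C_i(s)<q$ for all $s<\sigma_i$ and both $i$.

*Proof.* By Lemma A.1(i) and Chebyshev's inequality, at any deterministic time $s\le\log N$,
$$|C_i(s)/N-u_i(s)|<\varepsilon/2\quad\text{w.h.p.} \tag{3}$$
The same holds for left limits.

If $\bar\sigma=\log N$, statement 1 follows from Markov's inequality and the bounded cost. Otherwise (3) shows that w.h.p. some counter is at least $q+N\varepsilon/2$ at time $\bar\sigma$, and (1) excludes a tie.

Next, $P_i(D=i)\ge1-2\alpha$. By Markov's inequality there is a constant $S$ such that $P_i(D=i,\ T\le S)\ge(1-2\alpha)/2$. Together with statement 1, this keeps $P_i(C_i(S\wedge\bar\sigma)\ge q)$ away from zero. By (3), $\sigma_i\le S\wedge\bar\sigma$ for large $N$.

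Statement 3 is (3) applied to the left limit at $\sigma_i$. ∎

Let $t_1\le t_2$ be the times $\sigma_\pm$ in increasing order, and let $t_3=\bar\sigma$. We define three nested partitions:

- $\Pi_1$ is generated by the events $A_i(\sigma_i)$ with $\sigma_i<t_2$;
- $\Pi_2$ is generated by the events $A_i(\sigma_i)$ with $\sigma_i<t_3$;
- $\Pi_3$ is generated by the four events $A_\pm(\sigma_\pm)$ and $A_\pm(\bar\sigma)$.

They have at most $2$, $3$ and $5$ cells respectively, and $\Pi_r\subset\mathcal F_{t_r}$.

Along a subsequence, $t_3$ either converges or tends to infinity. Put $k=3$ in the first case and $k=2$ in the second. We may assume that $t_r\to s_r$ and $I(\Pi_r)\to J_r$ for $r\le k$. The $J_r$ are nondecreasing, and (2) gives
$$J_1\le\kappa_2s_1,\qquad J_2\le\kappa_3s_2,\qquad J_3\le\kappa_5s_3\ \text{ if }k=3. \tag{4}$$

### B. The limiting test

**Proposition III.2 (At most three looks).** Take an admissible sequence, with $k$, $s_r$ and $J_r$ as above. Let $Z_r=\theta J_r+W(J_r)$ for $r\le k$, where $W$ is a standard Brownian motion. There is a randomized sequential test based on $Z_1,\dots,Z_k$, with stopping stage $R$ and decision $D^*$, such that along a further subsequence
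$$P_\pm(D=i)\to P_\pm(D^*=i)\qquad\text{and}\qquad\liminf E_\pm T\ge E_\pm s_R.$$

*Proof.* We first discard the information that the fusion center does not use. Apply the rule to the counters $C_i'(s)=C_i(s)\mathbf 1\{s\ge\sigma_i\}$, and call the outcome $(T',D')$. Replacing a counter that is below $q$ by zero changes neither the stopping condition nor the winner. Hence $(T',D')=(T,D)$ w.h.p., by Lemma III.1.

Consider the single-agent event
$$B=\bigcup_i\{d=i,\ \sigma_i<\tau<\bar\sigma\}.$$
The definitions of $\sigma_i$ and $\bar\sigma$ give $P(B)\le4\varepsilon$. Let $\mathcal G_r$ be generated by $\Pi_r$, by $B$, and by the values of $(\tau,d)$ on $B$. The product $\sigma$-field $\mathcal G_r^{\otimes N}$ determines the modified counters on $[0,t_{r+1})$ when $r=1,2$, and on $[0,t_3]$ when $r=3$.

Since $T'\ge t_1$, we can define $R_N=\max\{r\le k:t_r\le T'\}$. Put $D_N=D'$ if $T'$ lies in the interval just associated with $\mathcal G_k$, and put $D_N=+$ otherwise. Then $\{R_N=r,\ D_N=i\}\in\mathcal G_r^{\otimes N}$. Moreover, w.h.p.,
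$$D_N=D\quad\text{and}\quad T\ge t_{R_N}. \tag{5}$$
This uses Lemma III.1 when $k=3$, and the bounded cost when $k=2$.

We now pass to the limit. By Lemma A.1(ii)–(iii), the density of $P_\theta$ with respect to $P$ on $\mathcal G_r^{\otimes N}$ is bounded in $L^2(P)$ and has the form
$$L_r^N=\exp\big(\theta Z_r^N-\theta^2J_r/2+o_P(1)\big).$$
Here $Z_r^N$ is $\mathcal G_r^{\otimes N}$-measurable, does not depend on $\theta$, and is asymptotically $\mathcal N(0,J_r)$ under $P$. Choose a subsequence along which $(R_N,D_N,Z_1^N,\dots,Z_k^N)$ converges in law under $P$ to $(R,D^*,Z_1,\dots,Z_k)$.

Let $\mathcal H_r$ be generated by $Z_1,\dots,Z_r$ and the events $\{R=j,\ D^*=i\}$ with $j\le r$. For $r<k$ and every bounded continuous function $g$ of the corresponding finite-$N$ variables, we have $E[gL^N_{r+1}]=E[gL^N_r]$. Uniform integrability carries this identity to the limit. Therefore
$$E\big[e^{\theta(Z_{r+1}-Z_r)}\mid\mathcal H_r\big]=e^{\theta^2(J_{r+1}-J_r)/2}\quad\text{for every real }\theta.$$
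So each increment is normal and independent of all earlier observations and actions. This means that $(R,D^*)$ is a randomized sequential test.

Weighting the limit law by $\exp(\theta Z_k-\theta^2J_k/2)$ gives the observations drift $\theta$ and leaves the test unchanged. Uniform integrability then gives
$$P_\theta(R_N=r,\ D_N=i)\to P_\theta(R=r,\ D^*=i),$$
and (5) completes the proof. ∎

**Corollary III.3.** Along the subsequence of Proposition III.2:

1. $J_k\ge z^2$ and $\liminf V\ge s_1$;
2. if $J_2=0$, then $k=3$ and $\liminf V\ge z^2s_3/J_3$;
3. $\liminf V\ge V_{\rm c}(\alpha)/\kappa_5>V_{\rm c}(\alpha)$.

*Proof.* By the Neyman–Pearson lemma, a test with information at most $J$ has error at least $\Phi(-\sqrt J)$. This proves statement 1.

If $J_2=0$, then $k=3$ by statement 1. The event $\{R=3\}$ is independent of $Z_3$, and its probability $p$ does not depend on $\theta$. Since $J\mapsto\Phi(-\sqrt J)$ is convex,
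$$\alpha\ge\tfrac12(1-p)+p\,\Phi(-\sqrt{J_3})\ge\Phi(-\sqrt{pJ_3}).$$
Hence $\liminf V\ge ps_3\ge z^2s_3/J_3$.

Finally, $s_R\ge J_R/\kappa_5$ by (4), and the optimality of the centralized SPRT gives $\frac12(E_+J_R+E_-J_R)\ge V_{\rm c}(\alpha)$. ∎

**Remark III.4.** All three looks can occur. Take $q/N\to1/4$. Let the agents with the largest $Y(1)$ vote $+$ at time $1$, and let the remaining agents with the smallest $Y(2)$ vote $-$ at time $2$, each event having $P$-probability $q/N$. Split the others evenly at time $3$ according to $Y(3)$. By the central limit theorem, the group stops at each of these times with probability bounded away from zero.

## IV. Scalability analysis at fixed group accuracy

Throughout this section $z^2/0$ means $+\infty$. When the limit of $V_\Gamma$ is known along all sequences with $q/N\to\rho$, the limit of the best quorum fraction follows from compactness of $[0,1/2]$.

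### A. Sequential probability ratio tests

**Proposition IV.1 (The 23% quorum).** Fix $\alpha\in(0,1/2)$. Consider SPRTs with arbitrary thresholds and a given mesh $h_N\ge0$, where $h_N\to0$. If $q/N\to\rho\in[0,1/2]$, then
$$V_{\rm SPRT}(N,q,\alpha)\to z^2/e_{\rm S}(\rho).$$
Hence every sequence of best quorums satisfies $q/N\to\rho_{\rm S}\approx0.2310$, and the best cost tends to $z^2/\kappa_{\rm S}\approx1.511z^2$.

*Proof.* For the upper bound, let $0<\rho<1/2$ and use the thresholds $\pm b$. Under $P$, the stopping time and vote converge almost surely to those of the continuous SPRT, because Brownian motion crosses a level immediately after hitting it. The stopping times have uniformly exponential tails under $P_\pm$, because an increment over a grid interval of length between $1$ and $2$ exceeds $2b$ with probability bounded below.

Lemma A.2 therefore applies, with $s_*=b^2F^{-1}(2\rho)$ and $\mu=b\rho$. The cost tends to $s_*$ and the error tends to $\Phi(-b\sqrt{2\rho})$. Now let $b$ decrease to $z/\sqrt{2\rho}$.

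For the lower bound, take an admissible sequence whose thresholds converge to $-a$ and $b$, with $a,b\in[0,\infty]$. Recall that $J_k\ge z^2>0$.

Suppose first that $\min(a,b)=0$. Then $\tau\to0$ almost surely. Since $\Pi_k\subset\mathcal F_{\tau\wedge t_k}$, optional stopping gives
$$I(\Pi_k)\le E\,Y(\tau\wedge t_k)^2=E(\tau\wedge t_k)\to0,$$
a contradiction. So $a,b>0$. The functions $u_\pm$ then converge locally uniformly to the continuous functions $u_\pm^\infty$ of the continuous SPRT on $(-a,b)$.

If $\rho=0$, all cells of $\Pi_k$ but one have vanishing probability, and again $J_k=0$. So $\rho>0$.

By Lemma III.1, both $u_+^\infty$ and $u_-^\infty$ reach $\rho$ in finite time. Hence $a$ and $b$ are finite, and both functions are strictly increasing. The first to reach $\rho$ exceeds it immediately afterwards, so $\bar\sigma\to s_1$. Consequently $k=3$, $s_1=s_2=s_3$, and
$$u_+^\infty(s_1)=u_-^\infty(s_1)=\rho.$$

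If $b<a$, comparison with the exit from $(-b,b)$ gives $u_+^\infty(s)\ge\frac12F(s/b^2)>u_-^\infty(s)$ for all $s>0$, which is impossible. The case $a<b$ is symmetric. Thus $a=b$ and $2\rho=F(s_1/b^2)<1$.

Up to sets of vanishing probability, $\Pi_3$ now consists of three cells: exit at $b$ by time $s_1$, exit at $-b$ by time $s_1$, and no exit. Their values of $m$ are $b\rho$, $-b\rho$ and $0$. By Lemma A.1(iii),
$$J_3=2\rho b^2=e_{\rm S}(\rho)s_1.$$
Corollary III.3 gives $\liminf V\ge z^2/e_{\rm S}(\rho)$. We have also shown that no admissible sequence has $\rho\in\{0,1/2\}$, so the cost diverges in those cases. ∎

The fastest and majority rules diverge at very different rates.

**Proposition IV.2 (Fastest and majority rules with the SPRT).** Fix $\alpha\in(0,1/2)$. Use the continuous SPRT with thresholds $\pm b$ chosen so that the group error equals $\alpha$. Then
$$V\sim\frac18\Big(\log\frac{1-\alpha}\alpha\Big)^2\frac N{\log N}\quad\text{if }q=1,\qquad V\sim\frac{4z^2}{\pi^2}\log N\quad\text{if }q=\lceil N/2\rceil.$$

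*Proof.* Put $\beta=b/\sqrt N$. By Girsanov's formula, under $P_+$ the vote is independent of $\tau$ and is correct with probability $1/(1+e^{-2\beta})$. The variable $\tau/b^2$ has density $\cosh(\beta)e^{-\beta^2s/2}F'(s)$.

The case $q=1$ follows from a known extreme-value result [17, Theorem 1]. If i.i.d. nonnegative variables have finite mean and distribution function $G$ with $s\log G(s)\to-c<0$ as $s\downarrow0$, then the minimum of $N$ of them has mean asymptotic to $c/\log N$. Here $\beta=\frac12\log\frac{1-\alpha}\alpha$ is fixed, and the result applies to $\tau/b^2$ with $c=1/2$.

For the majority rule, the central limit theorem gives $b\to z$. The series in Lemma A.3 gives, uniformly in $s\ge0$,
$$-\log P_+(\tau/b^2>s)=\lambda s+O(1),\qquad\lambda=\pi^2/8+\beta^2/2.$$
So $\lambda\tau/b^2$ is within a uniform constant of a standard exponential variable.

Let the deciding vote be the $K$th to arrive. The index $K$ depends only on the sequence of signs, and is independent of the ordered voting times. Writing $H_n$ for the harmonic numbers, the means of exponential order statistics give
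$$V=\frac{b^2}{\lambda}\big(H_N-E_+H_{N-K}\big)+O(1).$$

The winner's lead at the deciding vote is $2q-K=N-K+1$. The largest lead over all $N$ votes has mean $O(\sqrt N)$, so Jensen's inequality gives $E_+H_{N-K}\le\frac12\log N+O(1)$.

Conversely, the final margin is at most $2(N-K)+1$. Divided by $\sqrt N$, it converges in law to $|\mathcal N(z,1)|$. Hence $E_+H_{N-K}\ge(\frac12-o(1))\log N$, and the claim follows. ∎

### B. Symmetric asynchronous tests

**Proposition IV.3 (The 27% quorum).** Fix $\alpha\in(0,1/2)$ and consider all symmetric asynchronous policies. If $q/N\to\rho\in[0,1/2]$, then
$$V_{\rm async}(N,q,\alpha)\to z^2/e_2(\rho).$$
Hence every sequence of best quorums satisfies $q/N\to\rho_{\rm A}\approx0.2703$, and the best cost tends to $z^2/\kappa_3\approx1.235z^2$.

*Proof.* Take an admissible sequence. The functions $u_+$ and $u_-$ are equal and continuous, so $\sigma_+=\sigma_-=t_1$ and
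$$q/N-\varepsilon\le u_\pm(t_1)\le u_\pm(\bar\sigma)\le q/N+\varepsilon.$$
Up to sets of vanishing probability, $\Pi_k$ consists of $A_+(t_1)$, $A_-(t_1)$ and the remaining cell. By symmetry the remaining cell has $m=0$. Lemma A.1(i) and (iii) give $J_k\le e_2(\rho)s_1$, and Corollary III.3 gives the lower bound.

For the upper bound let $\rho>0$, and fix $s>z^2/e_2(\rho)$ and $\delta>0$. Let the agents vote in order of confidence:
$$d=\operatorname{sign}Y(s),\qquad\tau=s+\frac{\delta}{1+|Y(s)|}.$$
The cost is at most $s+\delta$. If $\rho<1/2$, Lemma A.2 applies with $\mu=\sqrt s\,\psi(\rho)$, so the error tends to $\Phi(-\sqrt{e_2(\rho)s})<\alpha$.

If $\rho=1/2$, observe that $D$ is the majority of the first $2q-1$ votes. Under $P$, the remaining $o(N)$ votes are independent fair signs, so their sum is $o_P(\sqrt N)$. The same holds under $P_\pm$, because the group likelihood ratio up to time $s$ has second moment $e^s$. The sum of all votes, divided by $\sqrt N$, is asymptotically $\mathcal N(\theta\sqrt{2s/\pi},1)$. The error therefore tends to $\Phi(-\sqrt{e_2(1/2)s})<\alpha$. ∎

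### C. Arbitrary tests

We now allow every policy. In particular, agents may use a common clock to vote simultaneously.

**Proposition IV.4 (Fastest versus majority with optimal agents).** For every $\alpha\in(0,1/2)$,
$$V_{\rm all}(N,q,\alpha)\to\begin{cases}z^2/\kappa_3\approx1.235z^2,&\text{if }q/N\to0,\\[2pt] \frac\pi2z^2\approx1.571z^2,&\text{if }q/N\to1/2.\end{cases}$$

*Proof.* Take an admissible sequence with $\rho=0$. For each $i$, either $\sigma_i=\bar\sigma$, or $P(A_i(\sigma_i))\le q/N+\varepsilon\to0$. Thus $J_2=0$, and at most three cells of $\Pi_3$ have nonvanishing probability. By Corollary III.3, $k=3$. By (2), $J_3\le\kappa_3s_3$, and the same corollary gives the lower bound.

The matching construction works for every $\rho<\rho_{\rm A}$. Fix $s>z^2/\kappa_3$. At time $s$, each agent with $|Y(s)|\ge\sqrt s\,\Phi^{-1}(1-\rho_{\rm A})$ votes for the sign of $Y(s)$. The others cast their votes at time $s+1$. W.h.p. both counters exceed $q$ at time $s$ and are unequal, so the cost tends to $s$. The difference of the counters, divided by $\sqrt N$, is asymptotically $\mathcal N(2\theta\sqrt s\,\psi(\rho_{\rm A}),2\rho_{\rm A})$. So the error tends to $\Phi(-\sqrt{\kappa_3s})<\alpha$.

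Now let $\rho=1/2$. The events $A_+(\sigma_+)$ and $A_-(\sigma_-)$ are disjoint, and each has probability at least $1/2-o(1)$. Let $A\in\mathcal F_{t_1}$ be the earlier of them. Up to sets of vanishing probability, $\Pi_k=\{A,A^c\}$. Hence $J_k\le\kappa_2s_1$, and Corollary III.3 gives $\liminf V\ge\pi z^2/2$. The upper bound is contained in Proposition IV.3. ∎

Thus, under the majority rule, no sequential policy asymptotically improves on having everyone vote at one fixed time. An intermediate quorum behaves differently, because it leaves agents in reserve for a second ballot.

**Proposition IV.5 (Arbitrary tests at high accuracy).** In the following statements $N\to\infty$ first, and $\operatorname{Lim}_N$ stands for either $\liminf_N$ or $\limsup_N$.

1. If $q/N\to\rho\in(0,1/2)$, then
$$\lim_{\alpha\to0}\operatorname{Lim}_N\frac{V_{\rm all}(N,q,\alpha)}{z^2}=\frac1{\max\{4e_1(\rho),\kappa_3\}}.$$
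2. The best quorum satisfies
$$\lim_{\alpha\to0}\operatorname{Lim}_N\min_q\frac{V_{\rm all}(N,q,\alpha)}{z^2}=\frac\pi8.$$
3. If $\rho_\alpha$ is any limit point of the best quorum fractions at error $\alpha$, then $\rho_\alpha<1/2$, and $\rho_\alpha\to1/2$ as $\alpha\to0$.

*Proof.* Let $q/N\to\rho\in(0,1/2)$, and write
$$\eta_i(s)=\frac{C_i(s)-q}{\sqrt{N\rho(1-\rho)}}.$$

*Upper bound.* Define $s$ and $s'$ by
$$2\sqrt{e_1(\rho)s}=z+\sqrt z+1,\qquad(1-2\rho)\sqrt{2s'/\pi}=z+1.$$
For large $N$, choose $x_N>0$ such that
$$P_+(Y(s)\ge x_N)=q/N+\sqrt{z\rho(1-\rho)/N}.$$
Agents with $|Y(s)|\ge x_N$ vote for the sign of $Y(s)$ at time $s$. The others vote at time $s+s'$ for the sign of $Y(s+s')-Y(s)$.

By symmetry we may work under $P_+$. The variables $\eta_+(s)$ and $\eta_-(s)$ are asymptotically normal, with variance $1$ and means $\sqrt z$ and $-z-1$. In the limit, the first ballot is therefore wrong with probability at most $\Phi(-z-1)$. By (1), it is inconclusive with probability at most $\Phi(-\sqrt z)$.

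A decision at the second ballot is the majority of all $N$ votes. Their sum, divided by $\sqrt N$, is asymptotically normal with variance $1$ and mean
$$2\sqrt s\,\psi(\rho)+(1-2\rho)\sqrt{2s'/\pi}\ge z+1.$$
The limiting error is thus at most $2\Phi(-z-1)$. This is less than $\alpha$, because $\Phi(-z-1)/\Phi(-z)$ decreases in $z$ and is below $1/2$ at $z=0$. We obtain
$$\limsup_NV_{\rm all}\le\frac{(z+\sqrt z+1)^2}{4e_1(\rho)}+\frac{\pi(z+1)^2\,\Phi(-\sqrt z)}{2(1-2\rho)^2}. \tag{6}$$

As $\alpha\to0$, the right side is asymptotic to $z^2/(4e_1(\rho))$. For $\rho<\rho_{\rm A}$, the construction in Proposition IV.4 also gives the bound $z^2/\kappa_3$. For $\rho\ge\rho_{\rm A}$ that bound is not needed, since $4e_1(\rho)\ge16\psi(\rho_{\rm A})^2>1>\kappa_3$.

*Lower bound.* Write $z_x=\Phi^{-1}(1-x)$ and let $8\alpha<\delta<1/2$. We show that every admissible sequence satisfies
$$\liminf V\ge(1-\delta-\alpha)\min\Big\{\frac{z_{2\alpha}^2}{\kappa_3},\ \frac{(z_{8\alpha}-z_\delta)^2}{4e_1(\rho)}\Big\}. \tag{7}$$
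Let
$$v=\inf\{s:\max_iP_i(C_i(s)\ge q)\ge\delta\}.$$
Then $P_i(C_i(v-)\ge q)\le\delta$ for both $i$, with the convention $C_i(0-)=0$. Hence $P_i(T<v)\le\delta+P_i(D\ne i)$, and so
$$V\ge(1-\delta-\alpha)v.$$
In particular $v$ is bounded, and we may assume that $v\to v_*$.

Let $M_i=\{C_i(v)\ge q,\ C_i(v)>C_{-i}(v)\}$. On $M_+\cap\{C_-(v-)<q\}$ the group decides $+$. Order the possible outcomes of each SDM as follows:
$$\text{vote $-$ before $v$}\ <\ \text{vote $-$ at $v$}\ <\ \text{no vote by $v$}\ <\ \text{vote $+$ by $v$}.$$
Both $M_+$ and $\{C_-(v-)<q\}$ are increasing events in the product order. Harris's inequality [18, Theorem 2.15] states that increasing events of independent variables are nonnegatively correlated. Therefore $P_-(D=+)\ge(1-\delta)P_-(M_+)$. Adding the mirror inequality gives
$$P_-(M_+)+P_+(M_-)\le4\alpha. \tag{8}$$

Assume that $E_i\eta_i(v)\to y_i\in[-\infty,\infty]$, and relabel so that $y_+\ge y_-$. The variances of $\eta_i(v)$ are bounded. By Lemma A.1(i), their means change by $O(1)$ between the hypotheses. We distinguish two cases.

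*Case $y_+=\infty$.* By (1), w.h.p. one of $M_\pm$ occurs. By (8), the test $\operatorname{sign}(C_+(v)-C_-(v))$ has error at most $2\alpha+o(1)$. This test uses only a three-cell partition in $\mathcal F_v$ from each agent. Lemma A.1(ii), inequality (2) and the Neyman–Pearson lemma give $\kappa_3v_*\ge z_{2\alpha}^2$.

*Case $y_+<\infty$.* If $y_i$ is finite, then $u_i(v)\to\rho$, and $\eta_i(v)$ is asymptotically $\mathcal N(y_i,1)$ under $P_i$. By right-continuity, $\max_iP_i(\eta_i(v)\ge0)\ge\delta$. It follows that $y_+\ge-z_\delta$.

Under $P_-$, along a subsequence, $\eta_+(v)$ is asymptotically normal with variance $1$. By Lemma A.1(i), its limiting mean is at least $y_+-g$, where $g=2\sqrt{e_1(\rho)v_*}$.

Put $w=\max(y_+,0)$. The events $\{\eta_+(v)\ge w\}$ and $\{\eta_-(v)<w\}$ are increasing, and their intersection lies in $M_+$. Harris's inequality and (8) give
$$4\alpha\ge\Phi(y_+-g-w)\,\Phi(w-y_-)\ge\tfrac12\Phi(-g-z_\delta).$$
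Thus $g\ge z_{8\alpha}-z_\delta$, which completes the proof of (7).

*Conclusion.* For each fixed $c>0$, $z_{c\alpha}/z\to1$ as $\alpha\to0$. Letting $\alpha\to0$ and then $\delta\to0$ in (7) gives the lower bound in statement 1, uniformly in $\rho\in(0,1/2)$.

The supremum of $4e_1$ is $8/\pi$, and Proposition IV.4 covers the two endpoints. This proves statement 2. It also forces $e_1(\rho_\alpha)\to2/\pi$, and hence $\rho_\alpha\to1/2$. Finally, $\rho_\alpha\ne1/2$ because $1/\kappa_3<\pi/2$. ∎

## V. Numerical values

The table evaluates the limiting value of $V/z^2$ from Section IV. In the last row, the entries with $0<\rho<1/2$ refer to the further limit $\alpha\to0$.

| Quorum fraction $\rho$ | $0$ | $0.05$ | $0.1$ | $0.2$ | $0.3$ | $0.4$ | $0.45$ | $0.5$ |
|---|---|---|---|---|---|---|---|---|
| SPRT | $\infty$ | 2.60 | 1.85 | 1.52 | 1.56 | 1.88 | 2.29 | $\infty$ |
| Symmetric asynchronous | $\infty$ | 2.35 | 1.62 | 1.28 | 1.24 | 1.34 | 1.44 | 1.57 |
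| Arbitrary | 1.23 | 1.12 | 0.73 | 0.51 | 0.43 | 0.40 | 0.39 | 1.57 |

The SPRT optimum is broad: every quorum fraction between $0.2$ and $0.3$ is within $4\%$ of it. At its best quorum, the SPRT is about $22\%$ slower than the best symmetric asynchronous design.

In the last row the cost falls towards $\pi/8$, which is $\pi/2$ times the centralized value $1/4$. It then jumps by a factor of four at $\rho=1/2$, where the reserve for a second ballot disappears.

## VI. Conclusion

A large group of identical Brownian agents that decides by counting votes gets at most three looks at its evidence. At any fixed accuracy, its best quorum is about $23\%$ for continuously or finely sampled SPRTs, and about $27\%$ for the best symmetric asynchronous tests. With arbitrary tests, the fastest rule beats the majority rule. As the error then tends to zero, quorums just below one half beat majority by a factor approaching four.

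For arbitrary tests with fixed $\alpha$ and $0<\rho<1/2$, we have given bounds but not the exact limiting cost. We also do not know whether an optimal design ever needs its third look. Our results do not cover non-identical agents, or the best quorum when the physical sampling period stays fixed as $N$ grows.

## Appendix

### A. Asymptotic results on likelihood ratios

Part (ii) of the next lemma is the usual local asymptotic normality expansion [14], written for $\sigma$-fields that vary with $N$.

**Lemma A.1 (Likelihood expansions).** Fix $\theta\in\mathbb R$.

(i) If $A\in\mathcal F_s$, then $|m(A)|\le\sqrt s\,\psi(P(A))$. Uniformly over $A\in\mathcal F_{\log N}$,
$$P_\theta(A)=P(A)+\theta m(A)/\sqrt N+O(N^{-1}\log N).$$

(ii) Let $\mathcal G\subset\mathcal F_{\log N}$ and $\zeta=E[Y(\log N)\mid\mathcal G]$, and suppose that $E\zeta^2\to J<\infty$. Let $Z^N=N^{-1/2}\sum_n\zeta_n$, where $\zeta_n$ is the copy belonging to SDM $n$. Under $P$, $Z^N$ is asymptotically $\mathcal N(0,J)$. The density of $P_\theta$ on $\mathcal G^{\otimes N}$ is bounded in $L^2(P)$ and equals $\exp(\theta Z^N-\theta^2J/2+o_P(1))$.

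(iii) Let $\Pi\subset\mathcal F_S$ have at most five cells, with $S$ fixed. Changing its cells by sets in $\mathcal F_S$ of vanishing probability changes $I(\Pi)$ by $o(1)$. Suppose further that $\mathcal G\subset\mathcal F_{\log N}$ is generated by $\Pi$, an event $B$ with $P(B)\le4N^{-1/4}$, and some subsets of $B$. Then $E\zeta^2=I(\Pi)+o(1)$.

*Proof.* (i) Among events of a given probability, an upper tail of $Y(s)$ maximizes $m$ and a lower tail minimizes it. This gives the first bound.

The single-agent density on $\mathcal F_{\log N}$ is $L=\exp(\theta Y(\log N)/\sqrt N-\nu/2)$, where $\nu=\theta^2N^{-1}\log N$. Direct calculation gives
$$E\big(L-1-\theta Y(\log N)/\sqrt N\big)^2=e^\nu-1-\nu=O(N^{-2}\log^2N).$$
The expansion follows.

(ii) Conditioning on $\mathcal G$ gives the density $\ell=1+\theta\zeta/\sqrt N+r$, where $Er=0$ and $Er^2=O(N^{-2}\log^2N)$. Also $E\zeta=0$ and $E\zeta^4\le3\log^2N$. The central limit theorem for $Z^N$ follows from Lyapunov's condition.

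The same bounds give, in $P$-probability,
$$\sum_nr_n\to0,\qquad\sum_n(\ell_n-1)^2\to\theta^2J,\qquad\max_n|\ell_n-1|\to0.$$
A second-order expansion of $\sum_n\log\ell_n$ yields the stated form of the density. Its second moment is $(E\ell^2)^N=(1+(\theta^2J+o(1))/N)^N$, which is bounded.

(iii) For $A\in\mathcal F_s$, the Cauchy–Schwarz inequality gives
$$m(A)^2\le sP(A),\qquad m(A)^2/P(A)\le E[Y(s)^2;A]\le s\sqrt{3P(A)}. \tag{9}$$
Thus cells of small probability contribute little to $I$, and the contribution of every other cell varies continuously. This proves the first claim.

For the second claim, write
$$E\zeta^2=\sum_{A\in\Pi}\frac{m(A\setminus B)^2}{P(A\setminus B)}+E[\zeta^2;B].$$
The last term is at most $\sqrt{3P(B)}\log N\to0$. By (9), cells with $P(A)\le N^{-1/8}$ contribute $o(1)$ both to this sum and to $I(\Pi)$. Every other cell satisfies
$$\frac{P(A\setminus B)}{P(A)}\to1,\qquad\frac{m(A\cap B)^2}{P(A)}\le4N^{-1/8}\log N\to0,\qquad\frac{m(A)^2}{P(A)}\le S,$$
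so its two contributions differ by $o(1)$. ∎

### B. Groups whose votes arrive gradually

**Lemma A.2.** Let $q/N\to\rho\in(0,1/2)$. Let $(\tau_N,d_N)$ be symmetric policies that converge $P$-almost surely to a policy $(\tau,d)$, and assume that $P_\pm(\tau_N>s)\le ce^{-s/c}$ for a constant $c$. Suppose that $G(s)=P(\tau\le s)$ is continuous, and is strictly increasing near a point $s_*$ with $G(s_*)=2\rho$. Put $\mu=m(\{\tau\le s_*,\ d=+\})$. Then the cost tends to $s_*$, and the error tends to $\Phi(-\mu\sqrt{2/\rho})$.

*Proof.* Fix a small $\delta>0$. By Chebyshev's inequality and (1), outside an event of $P_\pm$-probability $O(N^{-1/2})$, both counters are below $q$ at time $s_*-\delta$, and they are above $q$ and unequal at time $s_*+\delta$. Hence $T\to s_*$ in probability.

The time $T$ is at most the last voting time, whose second moment is $O(\log^2N)$. The exceptional event therefore contributes $O(N^{-1/4}\log N)$ to $E_\pm T$. So the cost tends to $s_*$.

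Let $\Delta(s)=(C_+(s)-C_-(s))/\sqrt N$. Under $P$, the votes are independent fair signs given the voting times. Doob's inequality gives
$$E\sup_{|s-s_*|\le\delta}\big(\Delta(s)-\Delta(s_*-\delta)\big)^2\le4\big(G(s_*+\delta)-G(s_*-\delta)\big)+o(1).$$
The right side becomes small with $\delta$. The group likelihood ratio up to time $s_*+1$ has bounded second moment, so this oscillation is also small in $P_\pm$-probability. Hence $\Delta(T)-\Delta(s_*)\to0$ in $P_\pm$-probability.

By symmetry, Lemma A.1(i) and the central limit theorem, $\Delta(s_*)$ is asymptotically $\mathcal N(\pm2\mu,2\rho)$ under $P_\pm$. Since $D=\operatorname{sign}\Delta(T)$, the result follows. ∎

### C. The optimal fraction for the SPRT

**Lemma A.3.** The function $e_{\rm S}$ has a unique maximizer in $[0,1/2]$. It equals $F(s_{\rm S})/2$, where $s_{\rm S}$ is the unique positive root of
$$\sum_{n\ge0}\frac{(-1)^n}{2n+1}(1+\lambda_ns)e^{-\lambda_ns}=\frac\pi4,\qquad\lambda_n=\frac{(2n+1)^2\pi^2}{8}. \tag{10}$$

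*Proof.* We must maximize $F(s)/s$. The classical formulas for the exit time are
$$1-F(s)=\frac4\pi\sum_{n\ge0}\frac{(-1)^n}{2n+1}e^{-\lambda_ns},\qquad\int_0^\infty e^{-xs}\,dF(s)=\frac1{\cosh\sqrt{2x}}=\prod_{n\ge0}\Big(1+\frac x{\lambda_n}\Big)^{-1}.$$
The exit time is thus distributed as a sum of independent exponential variables. Log-concavity is preserved by convolution and weak limits, so $f=F'$ is log-concave. The density $f$ is also analytic on $(0,\infty)$ and tends to zero at both ends. It is therefore strictly increasing and then strictly decreasing.

The function $sf(s)-F(s)$ starts at $0$, has derivative $sf'(s)$, and tends to $-1$. It has exactly one positive zero, where it changes sign from positive to negative. That zero is the unique maximizer of $F(s)/s$, and substituting the series gives (10). ∎

Solving (10) numerically gives $s_{\rm S}\approx0.6980$ and $F(s_{\rm S})\approx0.4620$. Hence $\rho_{\rm S}\approx0.2310$ and $\kappa_{\rm S}\approx0.6619$.
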